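\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\hat}[1]{\widehat{#1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Near-minimax convergence rates for PDE-based ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PDE-based ranking approximates nondominated sorting by solving a Hamilton-Jacobi equation whose right hand side is a histogram of the data. For $n$ samples from a positive Lipschitz density on the unit square, Abbasi, Calder and Oberman proved an error bound that, for the best grid spacing $h$, is of order $(\log n/n)^{1/10}$. We prove that the same estimator, under the same hypotheses, has uniform error at most $h^{2/3}+(nh^2)^{-2}$ up to logarithmic factors. The noise in the histogram thus enters through its fourth power, which is due to an exact cancellation in the upwind scheme. A suitable choice of $h$ gives the rate $n^{-2/7}(\log n)^4$. We also prove that no estimator converges faster than $n^{-2/7}(\log n)^{-6/7}$, so the exponent $2/7$ is optimal.
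\end{abstract}

\section{Introduction}

Data that are scored by several criteria at once are only partially ordered. Nondominated sorting turns this partial order into a ranking, by assigning rank one to the minimal points, deleting them, and repeating. The ranking is a basic tool in multiobjective optimization~\cite{deb}, and it has been used to detect anomalies with respect to several measures of similarity~\cite{hsiao}.

For large random samples, the ranks are described by the solution $u$ of a Hamilton-Jacobi equation whose right hand side is the density $f$ of the data~\cite{ceh14}. One can therefore estimate $f$, solve the equation on a grid, and read off approximate ranks. This is called \emph{PDE-based ranking}~\cite{ceh15}. Abbasi, Calder and Oberman~\cite{aco} used it for streaming data, estimating $f$ by a histogram on the computational grid, and proved a statistical convergence rate.

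Their proof bounds the error in $u$ by the uniform error in $f$. No argument of this kind can give a rate better than $n^{-1/4}$, since a Lipschitz function of two variables cannot be estimated faster than that~\cite{stone}. One expects the equation to average out the noise to first order. But the equation is nonlinear, so one also expects a bias proportional to the variance of the histogram.

This paper has two aims. The first is to show that this bias is absent. The upwind scheme satisfies a discrete It\^o formula, identity \eqref{eq:ito} below, which cancels the second order term, and we show that the error is of fourth order in the noise. This improves the rate of \cite{aco} from $n^{-1/10}$ to $n^{-2/7}$, up to logarithms, with no change to the algorithm or the hypotheses (Theorem~\ref{thm:rate}). The second is to show that no estimator has a better exponent (Theorem~\ref{thm:minimax}).

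Section~\ref{sec:prev} reviews earlier work, and Section~\ref{sec:new} states the new rates. Section~\ref{sec:scheme} collects properties of the scheme and its continuum limit. In Section~\ref{sec:corr} we construct local approximate solutions of the noisy scheme, and in Section~\ref{sec:conv} we use them to prove the convergence rate. Section~\ref{sec:minimax} contains the lower bound.

\section{Previous work}\label{sec:prev}

\subsection{Nondominated sorting}

Fix $0<m<1$ and $L>0$. Let $\cD$ be the class of probability densities $f$ on $[0,1]^2$ with $f\ge m$ and Lipschitz constant at most $L$. Every $f\in\cD$ satisfies $f\le M:=1+2L$. Let $X_1,\dots,X_n$ be \emph{i.i.d.}~with density $f$. Calder, Esedo\=glu and Hero~\cite{ceh14} proved that the rank function of the sample, divided by $\sqrt n$, converges uniformly and almost surely to the nondecreasing viscosity solution of
\begin{equation}\label{eq:HJE}
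u_{x_1}u_{x_2}=f\ \text{ in }(0,1]^2,\qquad u=0\ \text{ on }\{x_1x_2=0\}.
\end{equation}
They also proved that
\begin{equation}\label{eq:var}
u(x)=\sup_\gamma\ 2\int\sqrt{f(\gamma)\gamma_1'\gamma_2'}\,dt,
\end{equation}
where $\gamma$ ranges over the \emph{monotone} curves from $0$ to $x$, that is, Lipschitz (equivalently, $C^1$) curves with nondecreasing coordinates.

Cook and Calder~\cite{cook} gave rates for this limit. In the plane, on a domain with the corner rounded off, their two one-sided rates are $n^{-1/8}$ and, for $f\in C^2$, $n^{-1/6}$, up to logarithms. Their exponents on the full square are smaller.

\subsection{PDE-based ranking}

Let $h=1/K$ and $[0,1]^2_h=[0,1]^2\cap h\Z^2$. For $1\le i,j\le K$, let $n_{ij}$ be the number of samples in $[(i-1)h,ih)\times[(j-1)h,jh)$, and set $\hat f_h(ih,jh)=n_{ij}/(nh^2)$. As in \cite{aco}, we solve \eqref{eq:HJE} with the formally first order upwind scheme of Calder~\cite{calder}. To be precise, we use the scheme called (S2) there, whose input is exactly these values of $\hat f_h$. It sets $\hat u_h=2\sqrt{v}$, where $v=0$ on the axes and $v(x)$ is the largest root of
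\begin{equation}\label{eq:S2}
\big(v(x)-v(x-he_1)\big)\big(v(x)-v(x-he_2)\big)=h^2\hat f_h(x)\,v(x).
\end{equation}
The solution $v$ is computed in one sweep. It is nondecreasing and homogeneous of degree one in $\hat f_h$, it is at most $x_1x_2\max\hat f_h$, and it obeys a comparison principle \cite[Section 3.1]{calder}.

\begin{theorem}[Abbasi, Calder and Oberman {\cite[Theorem 2]{aco}}]\label{thm:aco}
For $f\in\cD$ there are $C,c>0$ such that $\max_{[0,1]_h^2}|\hat u_h-u|\le C\sqrt h$ with probability at least $1-\exp(-cnh^5-2\log h)$.
\end{theorem}

This is informative only when $nh^5$ is at least of order $\log(1/h)$, so the best rate it gives is $(\log n/n)^{1/10}$.

\subsection{Related methods}

A monotone scheme with small independent noise at each site is a discrete growth model of Kardar-Parisi-Zhang (KPZ) type. The closest work on such models is that of Adhikari and Chatterjee~\cite{ac}. For additive \emph{i.i.d.}~noise of size $\sigma$ and flat initial data, they prove convergence to the KPZ equation on the time scale $\sigma^{-4}$, after removing a drift of order $\sigma^2$. Our local estimates hold just below the same time scale. We need them to be quantitative, uniform over degenerate slopes, and valid for variable $f$.

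The expansion in Section~\ref{sec:corr} follows the first steps of Hairer's expansion for KPZ~\cite{hairer}, and we close it with an endpoint form of Young's estimate~\cite{young}. Passing from approximate correctors to global rates is a standard strategy in homogenization~\cite{acs,cook}. Lemma~\ref{lem:exp} is an inequality version of the Hopf-Cole transformation. The representation of a Lax-Friedrichs type scheme by controlled random walks appears in Soga~\cite{soga}. Our lower bound uses the moment matching method of Lepski, Nemirovski and Spokoiny~\cite{lns} and Cai and Low~\cite{cailow}.

\section{New convergence rates}\label{sec:new}

Our main result is the following.

\begin{theorem}[Convergence Rate]\label{thm:rate}
There is $C=C(m,L)$ such that for all $f\in\cD$, $n\ge1$, $K\ge3$ and $\Lambda\ge\log K$,
\begin{equation}\label{eq:main}
\max_{[0,1]^2_h}|\hat u_h-u|\le C\left(\Lambda^3h^{2/3}+\frac{\Lambda^{10}}{(nh^2)^2}\right)
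\end{equation}
holds with probability at least $1-Ce^{-\Lambda}$. In particular, if $K=\lceil n^{3/7}(\log n)^{-3/2}\rceil$ and $n$ is large, then with probability at least $1-Cn^{-2}$
\begin{equation}\label{eq:opt}
\max_{[0,1]^2_h}|\hat u_h-u|\le Cn^{-2/7}(\log n)^4.
\end{equation}
\end{theorem}

The second statement is the first with $\Lambda=2\log n$. By the Borel-Cantelli Lemma, \eqref{eq:opt} holds almost surely for all large $n$. The grid has $o(n)$ points, so the total cost is $O(n)$. On this grid the histogram itself has errors of order $n^{-1/7}$, up to logarithms. Note also that the accuracy $O(\sqrt h)$ of Theorem~\ref{thm:aco} is now reached with $h^{-9/4}\log^5(1/h)$ samples instead of $h^{-5}\log(1/h)$.

\begin{theorem}[Minimax Lower Bound]\label{thm:minimax}
There is $c=c(m,L)>0$ such that
\[\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{f\in\cD}\ \P_f\Big(|T_n-u(1,1)|\ge c\,n^{-2/7}(\log n)^{-6/7}\Big)\ge\frac12,\]
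where the infimum is over all estimators $T_n=T_n(X_1,\dots,X_n)$.
\end{theorem}

Thus \eqref{eq:opt} is optimal up to a power of $\log n$, even at a single point. It also follows that neither of the exponents $2/3$ and $2$ in \eqref{eq:main} can be increased while the other is kept. The lower bound applies in particular to exact nondominated sorting, viewed as an estimator of $u$.

Below, $a\lesssim b$ and $a=O(b)$ mean $a\le Cb$ and $|a|\le Cb$, respectively, with $C$ depending only on $m$ and $L$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{The scheme and its continuum limit}\label{sec:scheme}

\subsection{Reduction to Poisson data}\label{sec:red}

Let $\mathcal E$ be the quantity in parentheses in \eqref{eq:main}. By Bernstein's inequality, $\max\hat f_h\lesssim1+\Lambda/(nh^2)$ with probability at least $1-e^{-\Lambda}$, and then $|\hat u_h-u|\lesssim1+\mathcal E$. So we may assume that $\mathcal E$ is smaller than a constant, to be fixed after all other constants. In particular $K$ and $nh^2/\Lambda$ are large.

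Poisson variables with means $n(1\pm Ch)$ enclose $n$ with probability at least $1-2e^{-\Lambda}$. With these sample sizes, the cell counts are independent Poisson variables with means $nh^2f(ih,jh)(1+O(h))$. After thinning the smaller counts and enlarging the larger ones, we have enclosed $(n_{ij})$ between two independent-entry Poisson arrays with means exactly $(1\pm C'h)nh^2f(ih,jh)$. By monotonicity and homogeneity of the scheme, it is enough to treat each of these arrays, at the price of a factor $1+O(h)$.

We pass to lattice units. Extend $f$ to $\R^2$ with the same bounds and Lipschitz constant, and let $\phi(y)=f(hy)$. Then $m\le\phi\le M$ and $\phi$ is $Lh$-Lipschitz. Let $J(\gamma)=2\int\sqrt{\phi(\gamma)\gamma_1'\gamma_2'}$, and let $U(y)$ be the supremum of $J$ over monotone curves from $0$ to $y$, so that $U(y)=Ku(hy)$ on $[0,K]^2$. Put $\sigma^{-2}=(1\pm C'h)nh^2$, and let $g(y)$, $y\in\Z^2$, be independent with
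\[\sigma^{-2}g(y)\sim\text{Poisson}\big(\sigma^{-2}\phi(y)\big).\]
Write $D_lw(y)=w(y)-w(y-e_l)$. The scheme becomes $D_1V\,D_2V=gV$, with $V=0$ on the axes, and we set $\hat U=2\sqrt V$. We must show that with probability $1-O(e^{-\Lambda})$
\begin{equation}\label{eq:goal}
|\hat U(x)-U(x)|\lesssim\Lambda^3K^{1/3}+\Lambda^{10}\sigma^4K\qquad\text{for all }x\in\{1,\dots,K\}^2.
\end{equation}
Since $\Lambda\sigma^2$ is small, Bernstein's inequality shows that with probability $1-O(e^{-\Lambda})$
\begin{equation}\label{eq:good}
\frac m2\le g(i,j)\le2M,\qquad\Big|\sum_{s=1}^j(g-\phi)(i,s)\Big|\lesssim\sigma\sqrt{\Lambda j}\qquad(|i|\le2K,\ 1\le j\le K).
\end{equation}
All pathwise arguments take place on this event. By symmetry we consider only $x_1\le x_2$, and we write
\[\omega=\sqrt{x_2/x_1}\ge1.\]
Until Section~\ref{sec:bdry} we assume $\omega\le K^{1/3}$.

\subsection{The variational problem}

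We identify a function $\gamma(t)$ with the curve $t\mapsto(\gamma(t),t)$. The next lemma shows that only slopes of order $\omega$ matter for the value at $x$.

\begin{lemma}\label{lem:cont}
There is $B=B(m,L)\ge3$ with the following properties.
\begin{enumerate}
\item[(i)] There is a Lipschitz function $W$ on $\Pi=[-x_1,x_1]\times[0,x_2]$ with $W(0)\ge0$, $W(x)=U(x)$,
\[3\omega/B\le W_{y_1}\le B\omega/3,\qquad W_{y_2}\ge1/(B\omega)\qquad\text{a.e.},\]
and $W(y')\ge W(y)+J(\gamma)$ for every monotone curve $\gamma$ in $\Pi$ from $y$ to $y'$.
\item[(ii)] There are Lipschitz functions $\gamma,\lambda$ on $[0,x_2]$ with $\gamma(0)=0$, $\gamma(x_2)=x_1$, $J(\gamma)=U(x)$, and
\[\gamma'=\phi(\gamma,t)/\lambda^2,\qquad3\omega/B\le\lambda\le B\omega/3,\qquad|\lambda'|\lesssim h/\omega.\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\tilde U(y)=U(x_1y_1,x_2y_2)/\sqrt{x_1x_2}$ is the value function for the $L$-Lipschitz density $\phi(x_1y_1,x_2y_2)$. Denote the corresponding action by $\tilde J$. For $a\in[0,\infty)^2$ write $|a|=a_1+a_2$. On $[-1,1]\times[0,1]$ define
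\[\tilde W(y)=\sup\big\{\tilde U(y+a)-A(y)|a|\ :\ a,\,y+a\in[0,\infty)^2\big\},\qquad A(y)=A_0(2+y_1+y_2),\]
with $A_0$ a large constant. This is finite because $\tilde U(y)\le\sqrt M|y|$, and $\tilde W(0)\ge0$.

Dividing the coordinates of a curve by $1+a_1$ and $1+a_2$ gives
\[\tilde U((1,1)+a)\le(1+C|a|)\sqrt{(1+a_1)(1+a_2)}\,\tilde U(1,1).\]
Using this for $|a|\le1$ and $\tilde U(y)\le\sqrt M|y|$ for $|a|>1$, we get $\tilde W(1,1)=\tilde U(1,1)$.

Let $\gamma$ be a monotone curve from $y$ to $y'$. Then $\tilde U(y'+a)\ge\tilde U(y+a)+\tilde J(\gamma+a)$, and
\[|\tilde J(\gamma+a)-\tilde J(\gamma)|\le C|a||y'-y|\le(A(y')-A(y))|a|.\]
Hence $\tilde W(y')\ge\tilde W(y)+\tilde J(\gamma)$. Replacing $a$ by $a+y'-y$ in the supremum gives $\tilde W(y)\ge\tilde W(y')-4A_0|y'-y|$. So both partial derivatives of $\tilde W$ lie in $[0,4A_0]$. Taking for $\gamma$ short segments in all monotone directions shows that their product is at least $m$ a.e., so both are at least $m/(4A_0)$. Now undo the scaling.

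(ii) Suppose first that $\phi$ is smooth. Then $J/2$ is the length for the globally hyperbolic Lorentzian metric $-\phi\,dy_1dy_2$. By the Avez-Seifert theorem \cite[Chapter 14]{oneill}, the supremum $U(x)>0$ is attained by a timelike geodesic. This is a smooth graph $\gamma(t)$ with $\gamma'>0$. For $\lambda=\sqrt{\phi/\gamma'}$, the Euler-Lagrange equation reads $\lambda'=\phi_{y_1}/\lambda$. Thus $|(\log\lambda)'|\le Lh\gamma'/m$, and $\log\lambda$ varies by at most $L/m$. Since $\int_0^{x_2}\phi\lambda^{-2}=x_1$, we get $\lambda\asymp\omega$. The general case follows by mollifying $\phi$ and applying the Arzel\`a-Ascoli theorem to $(\gamma,\lambda)$.
\end{proof}

We fix this $B$, and set $B_1=\lceil2MB^2\rceil$ and $\kappa=(2MB\omega)^{-1}$.

\subsection{The upwind operator}

For a lattice function $w$, put $a=w(y-e_1)$, $b=w(y-e_2)$ and
\begin{equation}\label{eq:S}
\begin{aligned}
\cS w(y)&=\frac{a+b}2+\sqrt{\frac{(a-b)^2}4+g(y)}\\
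&=\max_{0\le\theta\le1}\Big\{\theta a+(1-\theta)b+2\sqrt{\theta(1-\theta)g(y)}\Big\}.
\end{aligned}
\end{equation}
The operator $\cS$ is monotone and commutes with adding constants. If $D_1w,D_2w\ge0$, then $w-\cS w$ has the sign of $D_1w\,D_2w-g$. With $\theta$ the maximizer in \eqref{eq:S}, define the Markov operator
\[P_wF(y)=\theta F(y-e_1)+(1-\theta)F(y-e_2).\]
Then for any $w'$,
\begin{equation}\label{eq:convex}
\cS w'-\cS w\ge P_w(w'-w).
\end{equation}

\begin{lemma}\label{lem:S}
At points with positive coordinates, $\cS\hat U\le\hat U\le\cS\hat U+2g/\hat U$.
\end{lemma}

\begin{proof}
Let $d_l=D_l\hat U\in[0,\hat U]$ and $\tilde d_l=d_l-d_l^2/(2\hat U)\in[d_l/2,d_l]$. The scheme says that $\tilde d_1\tilde d_2=g$, which gives the first inequality. For $\theta=\tilde d_2/(\tilde d_1+\tilde d_2)$ we have $2\sqrt{\theta(1-\theta)g}=\theta\tilde d_1+(1-\theta)\tilde d_2$ and $\theta\tilde d_1^2+(1-\theta)\tilde d_2^2=g$. Therefore
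\[\hat U-\cS\hat U\le\frac{\theta d_1^2+(1-\theta)d_2^2}{2\hat U}\le\frac{2g}{\hat U}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:exp}
Suppose that each of $w,w',w_1,\dots,w_k$ has both backward differences at $y$ in $[0,1/\kappa]$. Then at $y$
\begin{align}
P_we^{\kappa(w'-w)}&\le e^{\kappa(\cS w'-\cS w)},\label{eq:exp1}\\
\cS\Big(\kappa^{-1}\log\sum_le^{\kappa w_l}\Big)&\le\kappa^{-1}\log\sum_le^{\kappa\cS w_l}.\label{eq:exp2}
\end{align}
\end{lemma}

\begin{proof}
We have $\cS w=b+s(a-b)$ with $s(t)=t/2+\sqrt{t^2/4+g}$, and $\theta=s'(a-b)$. For $|t|\le1/\kappa$,
\[s''=\frac{s'(1-s')}{\sqrt{t^2/4+g}}\ge\kappa s'(1-s').\]
This says that $r\mapsto\exp(\kappa s(\kappa^{-1}\log r))$ is convex on $[1/e,e]$. Hence $e^{\kappa\cS w}$, as a function of $(e^{\kappa a},e^{\kappa b})$, is convex and homogeneous of degree one on the convex cone where $|a-b|\le1/\kappa$. Now \eqref{eq:exp1} is the tangent plane inequality and \eqref{eq:exp2} is subadditivity.
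\end{proof}

\section{Local correctors}\label{sec:corr}

Let $c_*\le1$ be a small constant and $N_{\min}$ a large one, both chosen in Section~\ref{sec:constr}, and put
\begin{equation}\label{eq:Nstar}
N_*=\big\lfloor\min\{K^{2/3},\,c_*\Lambda^{-8}\sigma^{-4}\}\big\rfloor.
\end{equation}
Since $\mathcal E$ is small, $N_*/\Lambda^2$ is as large as we wish and $B_1N_*\le K$. We often use that $hN^{3/2}\le1$ for $N\le N_*$.

A \emph{box} is given by an apex $y^*=(i^*,j^*)\in\Z^2$, with $1\le i^*\le2K$ and $1\le j^*\le K$, and by integers $N_{\min}\le N\le N_*$ and $1\le T\le\min\{j^*,N\omega^2\}$. Set $i_0=i^*-B_1N$, $j_0=j^*-T$ and
\[\cR=\big((i_0,i^*]\times(j_0,j^*]\big)\cap\Z^2.\]
Let $\partial\cR$ consist of the adjacent left column $i=i_0$ and bottom row $j=j_0$. For a slope $p\in[\omega/B,B\omega]$, define the approximate characteristic and its foot by
\[\Gamma_p(t)=i^*-p^{-2}\int_t^{j^*}\phi(i^*,s)\,ds\quad(j_0\le t\le j^*),\qquad z(p)=\Gamma_p(j_0).\]
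Then
\begin{equation}\label{eq:foot}
z(p)-i_0\ge MB^2N,\qquad z'(p)\asymp T/\omega^3.
\end{equation}
Let $\cP=[\omega/B,B\omega]\cap h\Z$.

\begin{proposition}[Correctors]\label{prop:corr}
With probability $1-O(e^{-\Lambda})$, for every $x$, every box and every $p\in\cP$ there is a function $\Psi^p$ on $\cR\cup\partial\cR$ such that
\begin{enumerate}
\item[(a)] $\Psi^p(i,j)=pi+p^{-1}\sum_{j_0<s\le j}\phi(i_0,s)$ on $\partial\cR$;
\item[(b)] $0\le D_1\Psi^p,D_2\Psi^p\le1/\kappa$ and $|\Psi^p-\cS\Psi^p|\lesssim1/(N\omega)$ on $\cR$;
\item[(c)] $\Psi^p(y^*)=pi^*+p^{-1}\int_{j_0}^{j^*}\phi(\Gamma_p(s),s)\,ds+O(\omega)=pz(p)+J(\Gamma_p)+O(\omega)$.
\end{enumerate}
\end{proposition}

A monotone lattice path in $\cR$ has $O(N\omega^2)$ steps, so the defects in (b) add up to $O(\omega)$ along any such path. The rest of this section proves the proposition.

\subsection{The linearized equation}

Fix a box and $p$, and relabel the rows so that $j_0=0$. Put
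\[\phi_j=\phi(i^*,j),\qquad\mu_j=\phi_j/p^2,\qquad\mu=\omega^{-2},\]
so that $\mu_j\asymp\mu\le1$ and $\mu T\le N$. We work with bounded functions on the half strip $\{i\le i^*,\ 1\le j\le T\}$, extended by zero to row $0$. Let
\[\partial_1=D_1,\qquad\partial_2=\mu_j^{-1}D_2,\qquad\cL=\partial_1+\partial_2.\]
We look for $\Psi^p$ in the form
\begin{equation}\label{eq:ansatz}
\Psi^p=pi+p^{-1}\sum_{s=1}^j\phi_s+pw,\qquad D_1\Psi^p=p(1+\partial_1w),\quad D_2\Psi^p=\frac{\phi_j}p(1+\partial_2w).
\end{equation}
On $\cR$, the equation $D_1\Psi^pD_2\Psi^p=g$ then becomes
\begin{equation}\label{eq:w}
\cL w+\partial_1w\,\partial_2w=\xi+\rho,\qquad\xi=\frac{g-\phi}{\phi_j}\mathbf 1_{\cR},\qquad\rho(i,j)=\frac{\phi(\max\{i,i_0\},j)}{\phi_j}-1.
\end{equation}

In terms of rows, $\cL w=F$ reads $(1+\mu_jD_1)w_j=w_{j-1}+\mu_jF_j$. The inverse of $1+\mu_jD_1$ is convolution with the geometric law on $\{0,1,\dots\}$ of mean $\mu_j$. So the unique bounded solution is $w=\cG F$, where
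\[(\cG F)_j=\sum_{s=1}^j\mu_s\,q_{s,j}*F_s\]
and $q_{s,j}$ is the law of a sum of independent geometric variables with means $\mu_s,\dots,\mu_j$.

Write $\br k=1+\mu k$ and $\tau=\br{j-s}$. For $\eta\in[-\pi,\pi]$ and $d=1-e^{-\mathrm i\eta}$, we have $\hat q_{s,j}(\eta)=\prod_{l=s}^j(1+\mu_ld)^{-1}$ and $|1+\mu_ld|^2=1+\mu_l(1+\mu_l)|d|^2$. Hence $|\hat q_{s,j}|\lesssim e^{-c\tau\eta^2}$. If $\bar\mu=\sum_{l=s}^j\mu_l$, the logarithmic derivative of $e^{\mathrm i\eta\bar\mu}\hat q_{s,j}$ is $\sum_l\mathrm i\mu_l(1+\mu_l)d/(1+\mu_ld)=O(\tau|\eta|)$. Plancherel's theorem and the inequality $\|a\|_1\lesssim\tau^{1/4}\|a\|_2+\tau^{-1/4}\|(\cdot-\bar\mu)a\|_2$ now give
\begin{equation}\label{eq:heat}
\|D_1^rq_{s,j}\|_2\lesssim\tau^{-r/2-1/4},\qquad\|D_1^rq_{s,j}\|_1\lesssim\tau^{-r/2}\qquad(0\le r\le3).
\end{equation}
Note that $\sum_{k<T}\mu\br k^{-a}$ is $O(N^{1-a})$ for fixed $0\le a<1$, and $O(\Lambda)$ for $a=1$.

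By an \emph{interval} $I$ we mean a set of at most $2\sqrt N$ consecutive sites in one row. Define
\[\|F\|_-=\sup_I\frac{|\sum_IF|}{|I|^{1/2}},\qquad\|F\|_+=N^{-1/4}\|F\|_\infty+\sup_{j,\ i\ne i'}\frac{|F(i,j)-F(i',j)|}{|i-i'|^{1/2}}.\]
Clearly $\|F\|_+\le3\|F\|_\infty\le3\|F\|_-$.

\begin{lemma}\label{lem:det}
For $l=1,2$,
\[\|\cG F\|_\infty\lesssim N^{3/4}\|F\|_-,\qquad\|\partial_l\cG F\|_+\lesssim\|F\|_-,\qquad\|aF\|_-\lesssim\Lambda N^{1/4}\|a\|_+\|F\|_-.\]
\end{lemma}

\begin{proof}
Normalize $\|F\|_-=\|a\|_+=1$. Cut a row into intervals of length $\lfloor\sqrt\tau\rfloor$ and sum by parts on each. By \eqref{eq:heat}, for $r\le2$,
\[|D_1^rq_{s,j}*F_s|\lesssim\tau^{1/4}\big(\tau^{-1/2}\|D_1^rq_{s,j}\|_1+\|D_1^{r+1}q_{s,j}\|_1\big)\lesssim\tau^{-r/2-1/4}.\]
Summing over $s$ gives $\|\cG F\|_\infty\lesssim N^{3/4}$ and $\|\partial_1\cG F\|_\infty\lesssim N^{1/4}$. The increment of $\partial_1\cG F$ over a horizontal distance $t\ge1$ is at most a constant times $\sum_k\mu\min\{\br k^{-3/4},t\br k^{-5/4}\}\lesssim t^{1/2}$. For $l=2$ use $\partial_2\cG F=F-\partial_1\cG F$.

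For the product, let $a_I$ be the value of $a$ at the left end of $I$, and let $e(I)=\sum_I(a-a_I)F$. If $I$ is split into a left half $I'$ and a right half $I''$, then
\[|e(I)-e(I')-e(I'')|=\Big|(a_{I''}-a_I)\sum_{I''}F\Big|\le|I|.\]
Iterating, $|e(I)|\lesssim|I|\log(2|I|)\lesssim\Lambda N^{1/4}|I|^{1/2}$. Finally $|a_I\sum_IF|\le N^{1/4}|I|^{1/2}$.
\end{proof}

\subsection{Cancellation of the quadratic bias}

The first two terms of the expansion of \eqref{eq:w} in powers of the noise are
\[Z=\cG\xi,\qquad Y=-\cG(\partial_1Z\,\partial_2Z).\]
The source $\partial_1Z\,\partial_2Z$ can be of size $\sigma^2$, which would allow $Y$ to be as large as $\sigma^2N$. The following identity shows that it is much smaller. Let $a=\partial_1Z$ and $b=\partial_2Z$, so $a+b=\xi$. Then
\[\cL(Z^2)=2Z\xi-a^2-\mu_jb^2,\qquad a^2+\mu_jb^2=(a+\mu_jb)\xi-(1+\mu_j)ab.\]
With $\beta_j=(1+\mu_j)^{-1}$ and $Z^\flat(y)=Z(y-e_1)+Z(y-e_2)=2Z-a-\mu_jb$, we obtain
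\begin{equation}\label{eq:ito}
\boxed{\ \partial_1Z\,\partial_2Z=\beta_j\big(\cL(Z^2)-Z^\flat\xi\big).\ }
\end{equation}
The last term has mean zero, because $Z^\flat(y)$ is independent of $\xi(y)$. The first term can be integrated. Indeed, for any $F$ vanishing on row $0$, the product rule for $D_2(\beta F)$ gives
\[\cG(\beta\cL F)_j=\beta_jF_j-\sum_{s=2}^j(\beta_s-\beta_{s-1})\,q_{s,j}*F_{s-1}.\]
Since $\sum_s|\beta_s-\beta_{s-1}|\lesssim\mu hT\le1$,
\begin{equation}\label{eq:int}
\|\cG(\beta\cL F)\|_\infty\lesssim\|F\|_\infty,\qquad\|D_1\cG(\beta\cL F)\|_\infty\lesssim\|D_1F\|_\infty.
\end{equation}

\begin{lemma}\label{lem:stoch}
With probability $1-O(e^{-\Lambda})$, for all $x$, all boxes, all $p\in\cP$ and all $l,l'\in\{1,2\}$,
\begin{gather*}
\|Z\|_\infty\lesssim\Lambda\sigma N^{1/4},\qquad\|Y\|_\infty\lesssim\Lambda^2\sigma^2N^{1/2},\\
\|\partial_lZ\|_-\lesssim\Lambda\sigma,\qquad\|\partial_lY\|_\infty\lesssim\Lambda^3\sigma^2,\qquad\|\partial_{l'}Z\,\partial_lY\|_-\lesssim\Lambda^4\sigma^3.
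\end{gather*}
The constants do not depend on $c_*$ or $N_{\min}$.
\end{lemma}

\begin{proof}
Both $Z$ and $Y$ vanish for $i\le i_0$. There are therefore $O(K^{11})$ relevant choices of $x$, a box, a slope, and a site or interval. By Markov's inequality it suffices to prove each bound in $L^r(\P)$, with $r=12\Lambda$, for one fixed site or interval.

\emph{Step 1: Polynomials in the noise.} Standard bounds for Poisson moments give
\[v(y):=\E\xi(y)^2\lesssim\sigma^2,\qquad|\E\xi(y)^3|\lesssim\sigma^4,\qquad\|\xi(y)\|_{L^{3r}}\lesssim\sqrt r\sigma+r\sigma^2\lesssim\sqrt\Lambda\sigma.\]
For a deterministic kernel $H$ in $k\le3$ sites, write $H[\xi]=\sum H(y_1,\dots,y_k)\xi(y_1)\cdots\xi(y_k)$. We claim that
\begin{align}
\|H[\xi]-\E H[\xi]\|_{L^r}&\lesssim(\Lambda\sigma)^k\|H\|_2&&(k=1,2),\label{eq:poly2}\\
\|H[\xi]\|_{L^r}&\lesssim(\Lambda\sigma)^3\|H\|_2+\Lambda\sigma\sum_{a<b}\|H^{ab}\|_2+\sigma^4\sum_y|H(y,y,y)|&&(k=3).\label{eq:poly3}
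\end{align}
Here $H^{12}=\sum_yv(y)H(y,y,\cdot)$, and $H^{13}$ and $H^{23}$ are defined likewise.

To see this, group equal sites and write $\xi^a=(\xi^a-\E\xi^a)+\E\xi^a$. This expresses $H[\xi]$ as a constant plus a bounded number of sums of products of centered variables at distinct, ordered sites. To each sum apply, once for each site, the inequality $\|\sum d_i\|_{L^r}^2\le(r-1)\sum\|d_i\|_{L^r}^2$ for martingale differences~\cite{rio}. When $k=3$, the coefficient of $\xi(y)$ in the linear term is $\sum_{a<b}H^{ab}(y)-3v(y)H(y,y,y)$, and its last part is absorbed by the first term of \eqref{eq:poly3}. This proves the claim.

\emph{Step 2: Kernels.} Let $A_l(y,y')$ be the kernel of $\partial_l\cG$ on $\Z\times\{1,\dots,T\}$. From row $s$ to row $j$ it is a convolution, with $A_1^{s,j}=\mu_sD_1q_{s,j}$ and $A_2=\mathrm{Id}-A_1$. Put $\alpha_a(k)=\mathbf 1_{k=0}+\mu\br k^{-a}$. By \eqref{eq:heat},
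\begin{equation}\label{eq:A}
\|A_l^{s,j}\|_1\lesssim\alpha_{1/2}(j-s),\qquad\|A_l^{s,j}\|_2\lesssim\alpha_{3/4}(j-s),\qquad\|\cG(y,\cdot)\|_2\lesssim N^{1/4}.
\end{equation}
Also $|\hat A_l^{s,j}(\eta)|\lesssim\mathbf 1_{s=j}+\mu|\eta|e^{-c\mu(j-s)\eta^2}$. Summing a geometric series gives
\begin{equation}\label{eq:fourier}
\sum_{s\le\min\{j,j'\}}|\hat A_l^{s,j}(\eta)||\hat A_l^{s,j'}(\eta)|\lesssim e^{-c\mu|j-j'|\eta^2}.
\end{equation}
We draw two consequences from Plancherel's theorem. First, if $\psi$ is supported on one row, with real or Hilbert space values, then
\begin{equation}\label{eq:energy}
\Big\|\sum_y\psi(y)A_l(y,\cdot)\Big\|_2\lesssim\|\psi\|_2.
\end{equation}
Second, between two rows at distance $k$, the kernel $c_l(y,y')=\sum_{y''}A_l(y,y'')A_l(y',y'')$ is a convolution kernel with squared $\ell^2$ norm $O(\br k^{-1/2})$.

The bounds on $Z$ and $\partial_lZ$ follow from \eqref{eq:poly2}, \eqref{eq:A}, and \eqref{eq:energy} with $\psi=\mathbf 1_I$.

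\emph{Step 3: The quadratic term.} By \eqref{eq:ito},
\[Y=-\cG(\beta\cL(Z^2))+\cG(\beta Z^\flat\xi).\]
The first term is $O(\|Z\|_\infty^2)$ pathwise, by \eqref{eq:int}. At each site, the second is a quadratic form in $\xi$ with zero diagonal, whose kernel has norm $O(N^{1/2})$ by \eqref{eq:A}. With \eqref{eq:poly2}, this proves the bound on $\|Y\|_\infty$.

Next, $\E Y=-\cG(\beta\cL\,\E Z^2)$ and $(\E Z^2)_j=\sum_s\mu_s^2\,q_{s,j}^2*v_s$. Since $\|D_1(q_{s,j}^2)\|_1\lesssim\br{j-s}^{-1}$ by \eqref{eq:heat}, estimate \eqref{eq:int} gives $|\E\partial_1Y|\lesssim\Lambda\sigma^2$. Since $\partial_2Y=-\partial_1Z\partial_2Z-\partial_1Y$, we get
\begin{equation}\label{eq:mean}
|\E\partial_lY|\lesssim\Lambda\sigma^2\qquad(l=1,2).
\end{equation}
Now $\partial_lY(y)=Q_y[\xi]$, where $Q_y(y_1,y_2)=-\sum_{y'}A_l(y,y')A_1(y',y_1)A_2(y',y_2)$. Between rows at distance $k$, the product $c_1c_2$ has $\ell^1$ norm $O(\br k^{-1/2})$. By Young's convolution inequality,
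\begin{equation}\label{eq:Q}
\begin{aligned}
\|Q_y\|_2^2&=\sum_{y',y''}A_l(y,y')A_l(y,y'')\,c_1(y',y'')c_2(y',y'')\\
&\lesssim\sum_{k'\le k<T}\alpha_{3/4}(k)\alpha_{3/4}(k')\br{k-k'}^{-1/2}\lesssim\sum_{k<T}\alpha_{3/4}(k)\br k^{-1/4}\lesssim\Lambda.
\end{aligned}
\end{equation}
With \eqref{eq:poly2} and \eqref{eq:mean}, this proves the bound on $\partial_lY$.

\emph{Step 4: The cubic term.} We have $\sum_I\partial_{l'}Z\,\partial_lY=H[\xi]$ with
\[H(y_1,y_2,y_3)=\sum_{y\in I}A_{l'}(y,y_1)Q_y(y_2,y_3).\]
Apply \eqref{eq:energy} with $\psi(y)=Q_y\mathbf 1_I(y)$ and with $\psi=\mathbf 1_I\E\partial_lY$. This gives
\[\|H\|_2\lesssim\Lambda^{1/2}|I|^{1/2},\qquad\|H^{23}\|_2\lesssim\Lambda\sigma^2|I|^{1/2}.\]
Next,
\[H^{12}=-\sum_{y'}\psi(y')A_2(y',\cdot),\qquad\psi(y')=\sum_{y\in I}A_l(y,y')\,\E\big[\partial_{l'}Z(y)\,\partial_1Z(y')\big].\]
If $y'$ lies $k$ rows below $I$, then by \eqref{eq:A} the expectation is at most a constant times $\sigma^2\sum_{k'}\alpha_{3/4}(k')\alpha_{3/4}(k+k')\lesssim\sigma^2\br k^{-1/2}$ in absolute value. So the restriction of $\psi$ to that row has $\ell^2$ norm at most a constant times
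\[\sigma^2\br k^{-1/2}\alpha_{1/2}(k)|I|^{1/2}=\sigma^2\alpha_1(k)|I|^{1/2}.\]
Applying \eqref{eq:energy} to each row and summing, we get $\|H^{12}\|_2\lesssim\Lambda\sigma^2|I|^{1/2}$. The same argument applies to $H^{13}$. Finally, by the Cauchy-Schwarz inequality, \eqref{eq:energy} and \eqref{eq:Q}, we have $\sum_y|H(y,y,y)|\lesssim\Lambda^{1/2}|I|$. Since $\sigma|I|^{1/2}\lesssim\sigma N^{1/4}\le1$, estimate \eqref{eq:poly3} yields $\|H[\xi]\|_{L^r}\lesssim\Lambda^4\sigma^3|I|^{1/2}$.
\end{proof}

\subsection{Construction of the correctors}\label{sec:constr}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
We work on the event of Lemma~\ref{lem:stoch}. Put $\eps=\Lambda^2\sigma N^{1/4}\le c_*^{1/4}$, and write
\[\cB(w,w')=\partial_1w\,\partial_2w'+\partial_2w\,\partial_1w'.\]
Then $\|Z\|_\infty+\|Y\|_\infty\lesssim1$, and
\[\|\partial_lZ\|_\infty\lesssim N^{-1/4},\qquad\|\partial_lY\|_\infty\lesssim N^{-1/2},\qquad\|\cB(Z,Y)\|_-\lesssim N^{-3/4}.\]
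By Lemma~\ref{lem:det}, every $w'$ satisfies
\begin{equation}\label{eq:contr}
\|\cB(Z,w')\|_-\lesssim\eps\max_l\|\partial_lw'\|_+.
\end{equation}

Let $\Phi=\cG\rho$. We have $|\rho|\lesssim hN$, $|D_1\rho|\lesssim h$, $\partial_1\Phi=\cG D_1\rho$ and $\partial_2\Phi=\rho-\partial_1\Phi$. By \eqref{eq:heat}, $|\partial_l\Phi|\lesssim hN$ and $|D_1\partial_l\Phi|\lesssim hN^{1/2}$. Interpolating, $\|\partial_l\Phi\|_+\lesssim hN^{3/4}\le N^{-3/4}$.

By \eqref{eq:contr} and Lemma~\ref{lem:det}, the linear map $F\mapsto\cB(Z,\cG F)$ has norm $O(\eps)$ with respect to $\|\cdot\|_-$. Fix $c_*$ so that this norm is at most $1/2$. Then the equation
\[F+\cB(Z,\cG F)=-\cB(Z,Y)-\cB(Z,\Phi)\]
has a solution with $\|F\|_-\lesssim N^{-3/4}$. By Lemma~\ref{lem:det}, $R=\cG F$ satisfies $\|R\|_\infty\lesssim1$ and $\|\partial_lR\|_\infty\lesssim N^{-1/2}$. For $w=Z+Y+\Phi+R$ we obtain
\[\cL w+\partial_1w\,\partial_2w-\xi-\rho=\partial_1(Y+\Phi+R)\,\partial_2(Y+\Phi+R)=O(1/N).\]
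Also $|\partial_lw|\lesssim N^{-1/4}$, and we fix $N_{\min}$ so that $|\partial_lw|\le1/2$. Define $\Psi^p$ by \eqref{eq:ansatz}.

For $i\le i_0$, the functions $Z,Y,F,R$ vanish and $\Phi(i,j)=\sum_{s\le j}\mu_s\rho(i_0,s)$. This gives (a).

The bounds on $D_l\Psi^p$ follow from \eqref{eq:ansatz}. The value $\Psi^p(y)$ is given by \eqref{eq:S} with $g$ replaced by $g'=D_1\Psi^pD_2\Psi^p=g+O(1/N)$. The square root in that formula equals $(D_1\Psi^p+D_2\Psi^p)/2\ge p/4$. Hence $|\Psi^p-\cS\Psi^p|\le4|g'-g|/p$, which gives (b).

Let $\zeta_s$ have law $q_{s,T}$. Since $w=\Phi+O(1)$,
\[\Psi^p(y^*)=pi^*+p^{-1}\sum_{s=1}^T\E\,\phi(\max\{i^*-\zeta_s,i_0\},s)+O(\omega).\]
The variable $i^*-\zeta_s$ has mean $\Gamma_p(s)+O(1)$ and variance $O(N)$, and $\Gamma_p(s)\ge i_0$. So the $s$th term is $\int_{s-1}^s\phi(\Gamma_p(t),t)\,dt+O(h\sqrt N)$. The total error is $O(Th\sqrt N/\omega)=O(\omega)$, which proves the first equality in (c). The second follows by integrating
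\[p\Gamma_p'+\frac{\phi(\Gamma_p,t)}p-2\sqrt{\phi(\Gamma_p,t)\Gamma_p'}=\frac1p\Big(\sqrt{\phi(i^*,t)}-\sqrt{\phi(\Gamma_p,t)}\Big)^2=O\Big(\frac{h^2N^2}{\omega}\Big).\qedhere\]
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We now fix a realization of $g$ for which \eqref{eq:good} and the conclusion of Proposition~\ref{prop:corr} hold.

\subsection{Bound from above}

\begin{lemma}\label{lem:upper}
$\hat U(x)-U(x)\lesssim\Lambda\omega(1+x_1/N_*)$.
\end{lemma}

\begin{proof}
If $x_1<B_1N_{\min}$, then $\hat U(x)\lesssim\omega x_1\lesssim\omega$. Otherwise let $N=\min\{N_*,\lfloor x_1/B_1\rfloor\}$, and take $W$ and $\Pi$ from Lemma~\ref{lem:cont}.

We first turn $\hat U$ into a subsolution. With $c=m/(2B)$, the function
\[\ell(y)=\min\{c\omega y_1,B\omega y_1\}+cy_2/\omega\]
satisfies $\ell\le W$ on $\Pi$. It also satisfies $\ell\le\cS\ell$, because $D_1\ell\,D_2\ell\le m/2$. Let $w_0=\max\{\hat U,\ell\}$ where $y_1\ge0$, and $w_0=\ell$ where $y_1<0$. Where $w_0=\ell$ we have $w_0\le\cS w_0$. Elsewhere $\hat U>\ell\ge c(y_1+y_2)/\omega$, and Lemma~\ref{lem:S} gives $w_0\le\cS w_0+C\omega/(y_1+y_2)$. Therefore
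\[w(y)=w_0(y)-C\omega\sum_{1\le k\le y_1+y_2}\frac1k\]
satisfies $w\le\cS w$ at the lattice points of $\Pi$ with $y_2\ge1$. Moreover $w\le\ell$ where $y_1\le0$ or $y_2=0$, and $\hat U(x)\le w(x)+O(\Lambda\omega)$.

We claim that if $w\le W+e$ on row $j_0$ of $\Pi$, with $e\ge0$, then $w\le W+e+O(\Lambda\omega)$ on every row $j^*$ of $\Pi$ with $j_0<j^*\le j_0+N\omega^2$. The lemma follows by applying this $O(1+x_1/N_*)$ times, starting from $j_0=0$ and $e=0$.

It is enough to consider $y^*=(i^*,j^*)$ with $i^*\ge1$. The corresponding box lies in $\Pi$. Put
\[a_p=W(z(p),j_0)-pz(p),\qquad\Theta=\kappa^{-1}\log\sum_{p\in\cP}e^{\kappa(\Psi^p+a_p)}.\]
By \eqref{eq:exp2} and (b), $\Theta\ge\cS\Theta-O(1/(N\omega))$ on $\cR$. We compare $w$ and $\Theta$ on $\partial\cR$. Let $p_-\le2\omega/B$ and $p_+\ge B\omega/3$ be the extreme elements of $\cP$.

On the bottom row, $\Psi^p+a_p=W(z(p),j_0)+p(i-z(p))$. By the slope bounds on $W$, this is at least $W(i,j_0)$ if $p=p_-$ and $i\le z(p_-)$, or if $p=p_+$ and $i\ge z(p_+)$. By \eqref{eq:foot}, every other $i$ is within $O(1)$ of some $z(p)$ with $p\in\cP$. Hence $w\le\Theta+e+O(\omega)$ on the bottom row.

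For the left column, consider the function $W(i,j_0)+e+MB(j-j_0)/\omega$. The product of its backward differences is at least $3M\ge g$. It dominates $w$ when $j=j_0$, and it dominates $\ell$, hence $w$, when $i\le0$ and $j\ge j_0$. By comparison it dominates $w$ for all $j\ge j_0$. So on the left column $w\le W(i_0,j_0)+e+MBN\omega$. By (a) and \eqref{eq:foot}, on the same column
\[\Theta\ge p_-i_0+a_{p_-}\ge W(i_0,j_0)+\frac\omega B\big(z(p_-)-i_0\big)\ge W(i_0,j_0)+MBN\omega.\]

Comparison in $\cR$ now gives $w(y^*)\le\Theta(y^*)+e+O(\omega)$. Finally, by (c), Lemma~\ref{lem:cont}(i) and $\log|\cP|\lesssim\Lambda$,
\[\Theta(y^*)\le\max_{p\in\cP}\big\{W(z(p),j_0)+J(\Gamma_p)\big\}+O(\Lambda\omega)\le W(y^*)+O(\Lambda\omega).\qedhere\]
\end{proof}

\subsection{Bound from below}

\begin{lemma}\label{lem:lower}
$U(x)-\hat U(x)\lesssim\Lambda^2\omega(\Lambda+x_1/N_*)$.
\end{lemma}

\begin{proof}
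We follow the optimal curve $\gamma$ of Lemma~\ref{lem:cont}(ii). We use two large constants, choosing $C_1$ first and then $C_0$. We may assume $N_*\ge C_0\Lambda^2$. Let $t_0=\lceil C_0\Lambda^2\omega^2\rceil$. If $x_2<2t_0$, then $U(x)\lesssim x_2/\omega\lesssim\Lambda^2\omega$ and there is nothing to prove. Otherwise choose integers $t_0<t_1<\dots<t_{\bar k}=x_2$ with
\[\tfrac14N_k\omega^2\le t_{k+1}-t_k\le N_k\omega^2,\qquad N_k=\min\{N_*,t_k/\omega^2\}.\]
For instance, take steps $\lceil N_k\omega^2/4\rceil$ until $x_2$ can be reached in one step. Then $N_k\le N_{k+1}\le2N_k$ and $\bar k\lesssim\Lambda+x_1/N_*$.

Write $\gamma_k=\gamma(t_k)$, $\lambda_k=\lambda(t_k)$ and $r_k=C_1\Lambda\sqrt{N_k}$. The ratio $r_k/N_k\le C_1C_0^{-1/2}$ is as small as we wish. Since $\gamma_k\gtrsim N_k$, the window $I_k=\{i\in\Z:|i-\gamma_k|\le r_k\}$ lies in $[1,2K]$. Define
\[b_k=\min_{i\in I_k}\big\{\hat U(i,t_k)-\lambda_k(i-\gamma_k)\big\}.\]
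We have $b_0\ge-O(\Lambda^2\omega)$, $J(\gamma|_{[0,t_0]})\lesssim\Lambda^2\omega$ and $b_{\bar k}\le\hat U(x)$. So it suffices to prove
\begin{equation}\label{eq:step}
b_{k+1}\ge b_k+J(\gamma|_{[t_k,t_{k+1}]})-O(\Lambda^2\omega).
\end{equation}
Fix $i^*\in I_{k+1}$, and take the box with apex $y^*=(i^*,t_{k+1})$, $j_0=t_k$ and $N=N_*$. All integrals below are over $[t_k,t_{k+1}]$.

\emph{Step 1: Choice of slope.} On $[t_k,t_{k+1}]$ we have $|\gamma-i^*|\lesssim N_k$ and $|\lambda-\lambda_k|\lesssim hN_k\omega$. Compare $\Gamma_p'=\phi(i^*,t)/p^2$ with $\gamma'=\phi(\gamma,t)/\lambda^2$, and use $hN_k^2\le r_k$. This gives
\[\sup|\Gamma_p-\gamma|\lesssim r_k+N_k|p-\lambda_k|/\omega.\]
In particular $|z(\lambda_k)-\gamma_k|\lesssim r_k$. Since $z'\asymp N_k/\omega$, there is $p\in\cP$ with
\begin{equation}\label{eq:aim}
|z(p)-\gamma_k|\lesssim1,\qquad|p-\lambda_k|+|p-\lambda_{k+1}|\lesssim\omega r_k/N_k,\qquad\sup|\Gamma_p-\gamma|\lesssim r_k.
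\end{equation}
Choose $\Delta\in h\Z$ with $\Delta\asymp\omega/\sqrt{N_k}$. For large $C_0$, both slopes $p'=p\pm\Delta$ lie in $\cP$. They satisfy
\begin{gather*}
\sup|\Gamma_{p'}-\Gamma_p|\lesssim\sqrt{N_k},\qquad\frac1{p'}-\frac1p=\mp\frac\Delta{p^2}+O\Big(\frac{\Delta^2}{\omega^3}\Big),\\
p^{-2}\int\phi(\Gamma_p,t)\,dt=i^*-z(p)+O(hN_k^2).
\end{gather*}
Inserting these into the first formula of (c), and using $hN_k^{3/2}\le1$, we get
\begin{equation}\label{eq:tilt}
(\Psi^{p\pm\Delta}-\Psi^p)(y^*)=\pm\Delta z(p)+O(\omega).
\end{equation}

\emph{Step 2: Localization.} Run the Markov chain with transition operator $P_{\Psi^p}$ from $y^*$ until it reaches $\partial\cR$. Let $\zeta$ be the first coordinate of its exit point $y_{\rm ex}$, and let $\mathbf P$ and $\mathbf E$ refer to this chain. It makes $O(N\omega^2)$ steps, so \eqref{eq:exp1}, (b) and \eqref{eq:tilt} give
\[\mathbf E\exp\big(\kappa(\Psi^{p\pm\Delta}-\Psi^p)(y_{\rm ex})\big)\lesssim\exp\big(\pm\kappa\Delta z(p)\big).\]
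By (a), $\Psi^{p-\Delta}-\Psi^p\ge-\Delta i$ on all of $\partial\cR$, and $\Psi^{p+\Delta}-\Psi^p=\Delta i$ on the bottom row. By \eqref{eq:foot}, an exit through the left column has $\zeta\le z(p)-r_k$. Markov's inequality therefore yields
\[\mathbf P\big(|\zeta-z(p)|\ge r_k/2\big)\lesssim e^{-\kappa\Delta r_k/2}\le e^{-cC_1\Lambda},\]
with constants independent of $C_0$ and $C_1$. Fix $C_1$ so that $cC_1\ge2$. Then, with probability $1-O(K^{-2})$, the chain exits in $I_k\times\{t_k\}$. Since it only moves left and down, in that case it never meets the axis $i=0$.

\emph{Step 3: Comparison.} By Lemma~\ref{lem:S}, \eqref{eq:convex} and (b),
\[\hat U-\Psi^p\ge P_{\Psi^p}(\hat U-\Psi^p)-O(1/(N\omega))\qquad\text{on }\cR\cap\{i\ge1\}.\]
Stop the chain on $\partial\cR$ or on the axis, whichever comes first. We have $|\hat U|+|\Psi^p|\lesssim K^2$, so the exceptional event of Step 2 contributes $O(1)$. Hence
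\begin{align*}
\hat U(y^*)-\Psi^p(y^*)&\ge\min_{i\in I_k}\{\hat U(i,t_k)-pi\}-O(\omega)\\
&\ge b_k-p\gamma_k-|p-\lambda_k|r_k-O(\omega).
\end{align*}
By (c) and \eqref{eq:aim}, $\Psi^p(y^*)=pi^*+p^{-1}\int\phi(\gamma,t)\,dt+O(\Lambda\omega)$. Also $|p-\lambda_k|r_k+|p-\lambda_{k+1}|r_{k+1}\lesssim\Lambda^2\omega$. Therefore
\[\hat U(y^*)-\lambda_{k+1}(i^*-\gamma_{k+1})\ge b_k+\int\Big(p\gamma'+\frac{\phi(\gamma,t)}p\Big)dt-O(\Lambda^2\omega).\]
The integrand is at least $2\sqrt{\phi(\gamma,t)\gamma'}$, and \eqref{eq:step} follows.
\end{proof}

\subsection{The boundary layer}\label{sec:bdry}

\begin{lemma}\label{lem:bdry}
If $x_1\le K^{1/3}$, then $|\hat U(x)-U(x)|\lesssim1+\sigma\sqrt{\Lambda K}$.
\end{lemma}

\begin{proof}
Let $G_i(j)=\sum_{s=1}^jg(i,s)$ and $\delta=C(hx_2+\sigma\sqrt{\Lambda x_2})$. For large $C$, \eqref{eq:good} gives $|G_i(j)-G_{i-1}(j)|\le\delta$ for $i\le x_1$ and $j\le x_2$. Put
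\[V^\pm(i,j)=i\big(G_i(j)\pm i\delta\big)_+.\]
Since $V^+/i$ is nondecreasing in $i$, we have $D_1V^+\ge V^+/i$, while $D_2V^+=ig$. Thus $V^+$ is a positive supersolution of $D_1V\,D_2V=gV$. Similarly $D_1V^-\le V^-/i$ and $0\le D_2V^-\le ig$, so $V^-$ is a subsolution, and it vanishes on the axes. By comparison,
\[|V(x)-x_1G_{x_1}(x_2)|\le x_1^2\delta.\]
On the rectangle $[0,x_1]\times[0,x_2]$ we have $\phi(y)=\phi(x_1,y_2)(1+O(hx_1))$. For a density depending only on $y_2$, the supremum of $J$ is given by the Cauchy-Schwarz inequality. Hence
\[\tfrac14U(x)^2=(1+O(hx_1))\,x_1\int_0^{x_2}\phi(x_1,s)\,ds=x_1G_{x_1}(x_2)+O(x_1^2\delta).\]
Since $U(x)\gtrsim\sqrt{x_1x_2}$, we conclude that $|\hat U(x)-U(x)|\lesssim x_1^{3/2}(h\sqrt{x_2}+\sigma\sqrt\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Section~\ref{sec:red}, it suffices to prove \eqref{eq:goal} for $x_1\le x_2$. If $\omega\le K^{1/3}$, we use Lemmas~\ref{lem:upper} and~\ref{lem:lower}. Since $\omega x_1\le K$, they give
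\[|\hat U(x)-U(x)|\lesssim\Lambda^3K^{1/3}+\Lambda^2K/N_*\lesssim\Lambda^3K^{1/3}+\Lambda^{10}\sigma^4K.\]
If $\omega>K^{1/3}$, then $x_1<K^{1/3}$ and Lemma~\ref{lem:bdry} applies. Its bound is sufficient, because
\[\sigma\sqrt{\Lambda K}=(K^{1/3})^{3/4}(\Lambda^2\sigma^4K)^{1/4}\le K^{1/3}+\Lambda^2\sigma^4K.\qedhere\]
\end{proof}

\section{Optimality of the rate}\label{sec:minimax}

We perturb the uniform density in thin cells along the diagonal. Each cell has a dense side and a sparse side, and an optimal curve chooses the dense one. Estimating $u(1,1)$ then amounts to estimating the $\ell^1$ norm of the amplitudes.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For small constants $c_0$ and $c_1$, chosen in this order, let
\[D=2\lceil\log n\rceil,\qquad k=\lceil(n/D^4)^{1/7}\rceil,\qquad\delta=\frac{c_1}{Dk^2}.\]
Use the coordinates $t=(x_1+x_2)/2$ and $z=(x_1-x_2)/2$. For $1\le j\le k$, let $t_j=\frac14+\frac{j-1}{2k}$, and let $E_j$ be the cell $\{t_j\le t\le t_j+\frac1{4k},\ |z|\le2\delta\}$. Its area is $2\delta/k$. For $\theta\in[-1,1]^k$ define
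\[f_\theta=1+\sum_j\theta_jb_j,\qquad b_j=c_0\delta\,\sin\big(4\pi k(t-t_j)\big)\sin\Big(\frac{\pi z}{2\delta}\Big)\mathbf 1_{E_j}.\]
Each $b_j$ has integral zero, and $f_\theta\in\cD$ for small $c_0$ and large $n$. Let $u_\theta$ be the corresponding solution.

A monotone curve from $0$ to $(1,1)$ is a graph $z(t)$, and its action in \eqref{eq:var} is $2\int_0^1\sqrt{f_\theta(1-z'^2)}\,dt$. We bound this above using $2\sqrt{f_\theta}\le1+f_\theta$. For a bound from below, take $z=\delta\operatorname{sign}\theta_j$ across $E_j$ and interpolate linearly, with $z(0)=z(1)=0$, so that $|z'|\le8\delta k$. The two bounds give
\begin{equation}\label{eq:l1}
u_\theta(1,1)=2+\frac{c_0\delta}{2\pi}\cdot\frac1k\sum_j|\theta_j|+O(\delta^2k^2),\qquad\delta^2k^2=\frac{c_1\delta}D.
\end{equation}

For even $D$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $D$ moments and with $\int|s|\,d(\nu_1-\nu_0)\ge c/D$, where $c>0$ is absolute. This is \cite[Lemma 1]{cailow} combined with Bernstein's theorem on polynomial approximation of $|s|$. Draw the $\theta_j$ independently, either all from $\nu_0$ or all from $\nu_1$. The average in \eqref{eq:l1} has standard deviation at most $k^{-1/2}=o(1/D)$. So if $c_1$ is small, then under the two priors $u_\theta(1,1)$ lies, with probability $1-o(1)$, in two deterministic intervals at distance at least
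\[c'\delta/D\asymp n^{-2/7}(\log n)^{-6/7}.\]
An estimator with error less than half this distance yields a test between the priors. It therefore suffices to show that the two laws of $(X_1,\dots,X_n)$ are at total variation distance $o(1)$.

Condition on which samples fall in which cells. The law of this assignment does not depend on $\theta$, and given the assignment the cells are independent. With probability $1-o(1)$, each $E_j$ receives $n_j\le4n\delta/k$ samples. Let $\beta\le c_0^2\delta^2$ be the mean of $b_j^2$ over $E_j$. For small $c_1$,
\[n_j\beta\le\frac{4c_0^2c_1^3\,n}{D^3k^7}\le e^{-2}D.\]
Given $\theta_j=s$, the samples in $E_j$ have likelihood ratio $L_s=\prod(1+sb_j(X_i))$ with respect to the uniform law. Under that law $\E L_sL_{s'}=(1+ss'\beta)^{n_j}$. Hence
\[\E\Big(\int L_s\,d(\nu_1-\nu_0)\Big)^2=\sum_{l>D}\binom{n_j}l\beta^l\Big(\int s^l\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{l>D}\Big(\frac{en_j\beta}l\Big)^l\le4e^{-D}.\]
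Each cell thus contributes at most $e^{-D/2}\le1/n$ to the total variation distance. Since $k/n\to0$, the proof is complete.
\end{proof}

\section{Conclusion}

We have shown that PDE-based ranking with a plain histogram estimates the continuum limit of planar nondominated sorting at the minimax rate $n^{-2/7}$, up to logarithms. No smoothing or bias correction is needed, because the upwind scheme cancels its own quadratic bias. The grid that achieves this, $h\approx n^{-3/7}$, is much finer than the grid $h\approx n^{-1/4}$ one would use to estimate the density.

Several questions are not settled here.
\begin{enumerate}
\item The upper and lower bounds differ by a power of $\log n$, and we have not tried to optimize it.
\item Identity \eqref{eq:ito} uses the fact that the equation is quadratic. We do not know the optimal rate of the histogram estimator in dimension three or more.
\item As in Theorem~\ref{thm:aco}, the samples are independent. The pairwise similarities used for anomaly detection in \cite{aco,hsiao} are dependent, and our results do not cover them.
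\end{enumerate}

\begin{thebibliography}{99}
\bibitem{aco} B.~Abbasi, J.~Calder and A.~M.~Oberman. Anomaly detection and classification for streaming data using PDEs. arXiv:1608.04348, 2016.
\bibitem{ac} A.~Adhikari and S.~Chatterjee. An invariance principle for the 1D KPZ equation. arXiv:2208.02492, 2022.
\bibitem{acs} S.~N.~Armstrong, P.~Cardaliaguet and P.~E.~Souganidis. Error estimates and convergence rates for the stochastic homogenization of Hamilton-Jacobi equations. \emph{J. Amer. Math. Soc.} 27, 2014.
\bibitem{cailow} T.~T.~Cai and M.~G.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39:1012--1041, 2011.
\bibitem{calder} J.~Calder. Numerical schemes and rates of convergence for the Hamilton-Jacobi equation continuum limit of nondominated sorting. \emph{Numer. Math.} 137, 2017. arXiv:1508.01557.
\bibitem{ceh14} J.~Calder, S.~Esedo\=glu and A.~O.~Hero. A Hamilton-Jacobi equation for the continuum limit of nondominated sorting. \emph{SIAM J. Math. Anal.} 46, 2014.
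\bibitem{ceh15} J.~Calder, S.~Esedo\=glu and A.~O.~Hero. A PDE-based approach to nondominated sorting. \emph{SIAM J. Numer. Anal.} 53:82--104, 2015.
\bibitem{cook} B.~Cook and J.~Calder. Rates of convergence for the continuum limit of nondominated sorting. \emph{SIAM J. Math. Anal.} 54, 2022. arXiv:2006.05953.
\bibitem{deb} K.~Deb, A.~Pratap, S.~Agarwal and T.~Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. \emph{IEEE Trans. Evol. Comput.} 6, 2002.
\bibitem{hairer} M.~Hairer. Solving the KPZ equation. \emph{Ann. of Math.} 178, 2013.
\bibitem{hsiao} K.-J.~Hsiao, K.~S.~Xu, J.~Calder and A.~O.~Hero. Multicriteria similarity-based anomaly detection using Pareto depth analysis. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 27, 2016.
\bibitem{lns} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
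\bibitem{oneill} B.~O'Neill. \emph{Semi-Riemannian Geometry with Applications to Relativity}. Academic Press, 1983.
\bibitem{rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22:146--163, 2009.
\bibitem{soga} K.~Soga. Stochastic and variational approach to the Lax-Friedrichs scheme. arXiv:1205.2167, 2012.
\bibitem{stone} C.~J.~Stone. Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1980.
\bibitem{young} L.~C.~Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 1936.
\end{thebibliography}

\end{document}
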